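# A MAXIMUM PRINCIPLE FOR SMOOTH OPTIMAL SOLUTIONS OF ANALYTIC CAUCHY–KOVALEVSKAYA SYSTEMS

Claude

*Autonomous unpublished manuscript*

*Introduction.*—Halkin and Neustadt (ref. 9) separated the derivation of necessary conditions into an abstract multiplier rule, which they proved, and a construction of variations, which depends on the equations of the problem. For nonlinear partial differential equations with prescribed boundary values this construction is the main obstacle. The Cauchy problem may be ill posed, inverting the linearized equation loses derivatives, and every variation must return exactly to the given solution.

We treat real analytic control systems in Cauchy–Kovalevskaya form, of any order and in any number of variables. The optimal solution may be any \(C^\infty\) solution whose control lies in an analytic submanifold of the control set, for instance in its interior. We prove an alternative which holds locally on a dense open set. Either the homogeneous adjoint system has nonzero formal power series solutions (convergent ones, if the optimal solution is analytic), or there are smooth multipliers which satisfy the adjoint equation and Pontryagin's maximum condition. We assume nothing about type, well-posedness, closed range, convexity or genericity. We do not obtain the maximum condition in the first, abnormal, case. As an application we obtain, in the same sense, the Lagrange multiplier rule and the Weierstrass condition for multiple integrals with analytic first-order side conditions of full rank.

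For one variable see Bliss (ref. 2), and for well-posed evolution equations under a finite codimension hypothesis see Li and Yong (ref. 12). Chrastinová and Tryhuk (ref. 4) prove a multiplier rule for a notion of stationarity designed to avoid existence theorems. Exact variations are constructed under a strong regularity condition in ref. 5, and linear equations with finite-dimensional cokernel are treated in ref. 10.

The closest work is Gromov's form of Nash's theorem (ref. 8), which Coron and Lissy (ref. 7) have drawn on in control theory. It requires a differential right inverse of the linearization on an open set of jets. We use such an inverse at the optimal solution alone, and it may fail to exist at arbitrarily close solutions (§5). Lemma 2 is the main new step which makes this possible. The idea of passing to a generic neighboring trajectory is borrowed from Coron (ref. 6), and our use of Newton's method follows Moser and Tougeron (refs. 13, 15).

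**1. Problem.**—Let \(\Omega\subset\mathbb R^n\) be open, with points \(X=(t,x)\), \(t\in\mathbb R\), and let \(\nu\ge1\). For \(y:\Omega\to\mathbb R^q\), let \(Jy\) be the list of all derivatives \(y_\gamma=\partial^\gamma y\), \(|\gamma|\le\nu\), other than \(\partial_t^\nu y\). Given a set \(U\subset\mathbb R^r\), consider the system

\[
G(u):=\partial_t^\nu y-g(X,Jy,w)=0,\qquad u=(y,w),\quad w(X)\in U. \tag{1}
\]

Let \(u_0=(y_0,w_0)\) be a solution. A pair \(u\in W^{\nu,\infty}_{\rm loc}\times L^\infty_{\rm loc}\) is *admissible* if it satisfies (1) almost everywhere and equals \(u_0\) outside a compact set. Over that set, \((X,Jy,w)\) is required to stay in a compact part of the domain of the data. Put

\[
\varphi_i(u)=\varphi_i(u_0)+\int_\Omega\{f_i(X,Jy,w)-f_i(X,Jy_0,w_0)\}\,dX,\qquad i=-\mu,\dots,m,
\]

where the numbers \(\varphi_i(u_0)\) are given. We call \(u_0\) *optimal* if, among the admissible pairs with \(\sup|Jy-Jy_0|\) sufficiently small, it minimizes \(\varphi_0\) subject to \(\varphi_i\le0\) for \(i<0\) and \(\varphi_i=0\) for \(i>0\). Since the variations have compact support, the boundary conditions are immaterial.

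**2. Assumption.**—We suppose that

(i) \(g\) is real analytic and the \(f_i\) are \(C^\infty\) on an open set containing all points \((X,Jy_0(X),w)\) with \(X\in\Omega\), \(w\in U\);

(ii) \(u_0\) is \(C^\infty\); and

(iii) on each component of \(\Omega\), \(w_0\) takes its values in a real analytic submanifold \(U_0\) of \(\mathbb R^r\) contained in \(U\).

Let \(L(u)\) be the linearization of \(G\) at \(u\), the control being varied along \(U_0\). Write \(L=L(u_0)\), and let \(L^*\) be the formal adjoint. A point \(X\) is *abnormal* if \(L^*p=0\) has a nonzero formal power series solution at \(X\). Let \(W\) be the open set of points near which \(LR=I\) for some differential operator \(R\) with \(C^\infty\) coefficients.

**3. Maximum Principle.**—*Let \(u_0\) be optimal, and let (i)–(iii) hold.*

(A) *No point of \(W\) is abnormal, and there is an open set \(W_0\) of abnormal points such that \(W\cup W_0\) is dense in \(\Omega\). If \(u_0\) is analytic, \(W_0\) can be chosen so that \(L^*p=0\) has a nonzero analytic solution near each of its points.*

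(B) *There are real numbers \(\alpha_{-\mu},\dots,\alpha_m\) and a \(C^\infty\) function \(p:W\to\mathbb R^q\) such that, with \(H=p\cdot g+\sum\alpha_if_i\),*

\[
\begin{aligned}
&(\alpha)\quad H(X,Jy_0(X),w)\le H(X,Jy_0(X),w_0(X))\quad\text{for all }X\in W,\ w\in U;\\
&(\beta)\quad \textstyle\sum|\alpha_i|>0;\\
&(\gamma)\quad \alpha_i\le0\quad\text{for } i\le0;\\
&(\delta)\quad \alpha_i\varphi_i(u_0)=0\quad\text{for } i<0;\\
&(\epsilon)\quad (-\partial_t)^\nu p=\textstyle\sum_\gamma(-\partial)^\gamma H_{y_\gamma}\quad\text{along }u_0\text{ in }W.
\end{aligned}
\]

**4. Proof of the Maximum Principle.**—We first prove (A). We then show that the jets at which \(L(u)\) has no right inverse form a set of infinite codimension. A generic variation therefore stays away from them, and Newton's method converts it into an exact solution. In local arguments \(w\) is expressed in analytic coordinates on \(U_0\), and \(C\) denotes various constants.

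*Passive systems.* Rank the derivatives of the unknowns by total order, then lexicographically, then by component. Consider finitely many equations, each of which expresses a derivative through \(X\) and derivatives of lower rank. The left sides and their derivatives are called principal, and the others parametric. Differentiation and substitution reduce each principal derivative to a function of \(X\) and parametric derivatives of lower rank. The system is passive if this function does not depend on the reduction.

By Riquier's theorem (ref. 14), a passive system has a formal solution with prescribed parametric derivatives at a point, provided that these lie in the domain of the equations. The solution converges if the system is analytic and only finitely many prescribed values are nonzero. By Dickson's lemma, the set of principal derivatives can be enlarged only finitely often.

If \(LR=I\), then \(R^*L^*=I\), so no point of \(W\) is abnormal. In an arbitrary open subset of \(\Omega\), complete the linear system \(L^*p=0\) as follows. Reduce an equation or an integrability condition and, unless the result is zero, solve it for its highest derivative and adjoin it. At each step shrink the open set so that every coefficient involved vanishes identically or nowhere. We end with an equivalent passive system, whose equations are obtained by applying differential operators to \(L^*p\). If it has no parametric derivative, then \(L^*\) has a differential left inverse, and the open set lies in \(W\). Otherwise Riquier's theorem gives a nonzero formal solution at each of its points, which can be taken convergent if \(u_0\) is analytic. This proves (A).

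LEMMA 1. *Let \(F\) be a \(C^\infty\) solution of a real analytic system of differential equations. For every \(X_1\) in a dense set and every \(k\), the system has an analytic solution near \(X_1\) with the same \(k\)-jet at \(X_1\) as \(F\).*

*Proof.* Start with any open set and the empty system. Suppose that, on some smaller open set, a parametric derivative of \(F\) is an analytic function of \(X\) and of parametric derivatives of lower rank. Then adjoin that equation and pass to the smaller set. This process stops.

We claim that the parametric derivatives \(z_1,z_2,\dots\) of \(F\), listed by rank, now satisfy no nontrivial analytic relation with \(X\) on any open set. Otherwise an open piece of the graph of \((z_1,\dots,z_j)\) lies in a connected analytic submanifold \(Y\) of positive codimension. Take \(j\) minimal, and then \(\dim Y\) minimal. By the second choice, the projection of \(Y\) which forgets \(z_j\) attains its maximal rank at a point of the piece. By the first choice it is a submersion there, hence a local diffeomorphism. Thus \(z_j\) is an analytic function of \(X,z_1,\dots,z_{j-1}\), a contradiction.

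Two reductions of one derivative agree along \(F\), hence identically. So the constructed system is passive, and for the same reason it reduces the given equations to identities. Apply Riquier's theorem, taking the parametric derivatives from \(F\) up to a high order and zero beyond. ∎

*Degenerate jets.* By a partition of unity we obtain one right inverse \(R\) on \(W\), of locally finite order. Put \(K=I-RL\). Then \(LK=0\), and \(Kv=v\) whenever \(Lv=0\).

Fix \(X_1\in W\) and \(k\ge2\nu\). Call *free* the derivatives of order at most \(k\) of \(w\), and those of \(y\) which contain fewer than \(\nu\) differentiations in \(t\). Let \(N_k\) be their number, and write \(j_ku=(X,z)\), where \(z\) is their list. Together with the \(\partial^\beta G(u)\), \(|\beta|\le k-\nu\), these quantities are analytic coordinates on the space of \(k\)-jets. Thus \((X,z)\) parametrizes the jets of solutions. In the same way, \(Lv=0\) has formal solutions with arbitrary free derivatives.

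Let \(S_k\) be the complex manifold of the \((X,z)\) in which \(X\) and the derivatives of order at most \(\nu\) are near their values for \(u_0\) at \(X_1\), the others being arbitrary. Along solutions, the components of

\[
\partial^\gamma L(u)^*p,\qquad |\gamma|\le k-2\nu, \tag{2}
\]

are linear forms in the \(\partial^\beta p_i\), \(|\beta|\le k-\nu\), with coefficients holomorphic on \(S_k\). Let \(\mathcal C_k\) be the coherent sheaf generated by the symbols \(\partial^\beta p_i\) subject to the relations (2). Let \(\mathcal P_k\) be the subsheaf generated by \(p_1,\dots,p_q\), and let \(V_k\) be its support. Then \(V_k\) is an analytic set, and \(V_{k+1}\) projects into \(V_k\).

LEMMA 2. *For every \(X_1\) in a dense subset \(W'\) of \(W\), the codimension of \(V_k\) at \(j_ku_0(X_1)\) tends to infinity with \(k\).* (The empty germ has infinite codimension.)

*Proof.* Let \(X_1\) be given by Lemma 1, applied to the solution \((u_0,R)\) of the analytic system \(G(u)=0\), \(L(u)R=I\). The codimensions are nondecreasing. Suppose that they are constant from some \(k\) on. For \(l\ge k\), the components of that codimension in the germ of \(V_l\) are inverse images of components of the germ of \(V_k\). They form a decreasing sequence of nonempty finite sets, so one component \(Z\) persists. For an irreducible representative of \(Z\), the identity theorem gives

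\[
Z_l:=Z\times\mathbb C^{N_l-N_k}\subset V_l\qquad\text{for all }l\ge k. \tag{3}
\]

We shall use only (3) and the relation \(j_ku_0(X_1)\in Z\). By Lemma 1 we may therefore suppose that \(u_0\) and \(R\) are analytic. Take \(X_1=0\).

(a) *A family of exact solutions.* For small \(\tau>0\), let \(\Pi\) be the hyperplane \(t=-\tau\). Let \(\mathcal E\) be the Banach space of bounded holomorphic functions \(\eta\) on a fixed small polydisc which are divisible by \((t+\tau)^\kappa\), where \(\kappa=2\nu+\operatorname{ord}R\). For small \(\eta\), solve (1) with control \(w_0+\eta\) and with the Cauchy data of \(y_0\) on \(\Pi\). By the Cauchy–Kovalevskaya theorem, the solution \(u^\eta\) is holomorphic in \((X,\eta)\) for \(|t|,|x|<\delta\), where \(\delta\) is independent of \(\tau\). Successive differentiation of (1) shows that \(u^\eta-u_0\) and \(Jy^\eta-Jy_0\) are divisible by \((t+\tau)^\kappa\). Hence

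\[
R^*L(u^\eta)^*\equiv I\pmod{(t+\tau)^\nu}. \tag{4}
\]

For every \(l\), the map \(\Psi_l(X,\eta)=j_lu^\eta(X)\) is a submersion at \((0,0)\). To see this, take a formal solution of \(Lv=0\) at \(0\), and a polynomial \(\psi\) which agrees with it to high order at \(0\) and vanishes to high order on \(\Pi\). Then \(K\psi\) has the same \(l\)-jet at \(0\). It solves the linearized equation with zero Cauchy data and with control in \(\mathcal E\), so it is tangent to our family.

(b) *Every finite-dimensional subfamily is nondegenerate.* Let \(\eta(a)\) depend holomorphically on finitely many parameters \(a\). Let \(\mathcal N\) be the coherent \(\mathcal D\)-module on \((X,a)\)-space defined by \(L(u^{\eta(a)})^*p=0\), and let \(\Sigma\) be its support. We use two theorems on its characteristic variety \(\operatorname{Ch}\mathcal N\) (ref. 11).

- It is a closed involutive analytic cone with projection \(\Sigma\). In particular it contains the conormal spaces at the regular points of \(\Sigma\).
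- If it contains no nonzero conormal to \(\Pi\), then the characteristic variety of the restriction of \(\mathcal N\) to \(\Pi\) is the image of the part of \(\operatorname{Ch}\mathcal N\) over \(\Pi\).

The first \(q\) adjoint equations are solved for \(\partial_t^\nu p\). If \(\xi_0,\xi\) are dual to \(t,x\), it follows that

\[
|\xi_0|\le C_0|\xi|\quad\text{on }\operatorname{Ch}\mathcal N, \tag{5}
\]

with \(C_0\ge1\) independent of \(\tau\) and \(\eta\). Fix \(\tau<\delta/(8C_0)\).

The elements \(\partial_t^jp_i\), \(j<\nu\), generate \(\mathcal N\) over the operators which do not contain \(\partial_t\). By (4) they lie in \((t+\tau)\mathcal N\). Hence the restriction \(\mathcal N/(t+\tau)\mathcal N\) is zero, and \(\Sigma\) does not meet \(\Pi\).

We claim that \(\Sigma\) contains no point \((t_*,x_*,a_*)\) with \(|t_*|<\tau\), \(|x_*|<\delta/4\). Otherwise, for small \(\varepsilon\), the function

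\[
\Phi=|t+\tau|+8\tau\delta^{-2}|x-x_*|^2+2\tau\varepsilon^{-2}|a-a_*|^2
\]

has a minimum on the compact set \(\Sigma\cap\{\Phi\le2\tau\}\). It is attained at a point \(P\notin\Pi\) where \(\Phi<2\tau\). Write \(d\Phi(P)=\operatorname{Re}\zeta\) with \(\zeta\) complex linear. Its components satisfy \(|\xi_0|=1\) and \(|\xi|\le8\tau/\delta\), which violates (5). It remains to show that \(\zeta\) is a limit of conormals to \(\Sigma\).

Use coordinates \(\varsigma\) centered at \(P\). Since \(\operatorname{Re}\zeta\ge0\) on the tangent cone of \(\Sigma\), which is a complex cone, we have \(\zeta(\varsigma)=o(|\varsigma|)\) on \(\Sigma\). If \(P\) is isolated there is nothing to prove. Otherwise a generic linear projection \(\mathrm{pr}\) exhibits a component of \(\Sigma\) as a branched covering on which \(|\varsigma|\le C|\mathrm{pr}\,\varsigma|\). The branch locus and the images of the singular points lie in a hypersurface. Along a line outside its tangent cone there are balls with centers \(b_j\to0\) and radii \(|b_j|/C\) which avoid it. On them the covering has holomorphic sections \(\sigma_j\), and Cauchy's estimate gives \(d(\zeta\circ\sigma_j)(b_j)\to0\). The covectors \(\zeta-d(\zeta\circ\sigma_j)(b_j)\circ\mathrm{pr}\) are the required conormals. This proves the claim.

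Near each such point \((t_*,x_*,a_*)\), therefore, \(L(u^{\eta(a)})^*\) has a differential left inverse. Writing the derivatives in \(a\) on the left and discarding the terms which contain them, we obtain one which differentiates in \(X\) only.

(c) *The contradiction.* Split \(\mathcal E=\mathcal E_1\oplus\mathcal E_2\), with \(\dim\mathcal E_1=N_k\), so that \((X,\eta_1,\eta_2)\mapsto(\Psi_k,\eta_2)\) maps a small neighborhood of the origin biholomorphically onto \(O\times B_2\), where \(B_2\) is a ball. Take \(Z\) irreducible in \(O\). The regular parts \(Z^\circ\) and \(Z_l^\circ\) are then connected.

Let \(\mathfrak p\) be the ideal sheaf of \(Z_l\), and put \(\mathcal Q_l=\mathcal C_l/\mathcal P_l\). Each sheaf \(\mathfrak p^j\mathcal Q_l/\mathfrak p^{j+1}\mathcal Q_l\) is locally free on \(Z_l^\circ\) outside a proper analytic subset. Because \(\Psi_l\) is a submersion at the origin, the inverse image of this subset is not all of \(Z^\circ\times B_2\). By the identity theorem it is nowhere dense. By Baire's theorem, some point of \(Z^\circ\times B_2\) avoids these inverse images for all \(j\) and \(l\). Let \(P_l\) be its image under \(\Psi_l\).

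Freeze \(\eta_2\) at this point, and take \(a=\eta_1\) as parameter. The \(l\)-jets of this subfamily form a graph \(Y_l\) over \(O\), which is transversal to \(Z_l\) at \(P_l\). By (b), all the \(p_i\) vanish in \(\mathcal C_l\otimes\mathcal O_{Y_l}\) at \(P_l\) for some \(l\).

On the other hand, \(\mathcal P_l\ne0\) at \(P_l\), by (3). By Krull's intersection theorem, its image \(\mathcal P'\) in \(\mathcal C_l/\mathfrak p^j\mathcal C_l\) is nonzero for some \(j\). Consider the exact sequence of stalks

\[
0\to\mathcal P'\to\mathcal C_l/\mathfrak p^j\mathcal C_l\to\mathcal Q_l/\mathfrak p^j\mathcal Q_l\to0 .
\]

The last module has a finite filtration whose quotients are free over \(\mathcal O_{Z_l}\), and \(\operatorname{Tor}_1(\mathcal O_{Z_l},\mathcal O_{Y_l})=0\) by transversality. So the sequence remains exact after tensoring with \(\mathcal O_{Y_l}\). The module \(\mathcal P'\otimes\mathcal O_{Y_l}\) is nonzero by Nakayama's lemma, and it is generated by the \(p_i\). This is a contradiction. ∎

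Fix \(X_1\in W'\), and fix \(k\) so that \(V_k\) has codimension greater than \(4n+3\) at \(j_ku_0(X_1)\). Near this point the annihilator of \(\mathcal P_k\) has finitely many real generators. Let \(\Delta\) be the sum of their squares, and let \(V\) be its zero set in a small closed real ball. Then \(V\) is empty or \(\dim V<N_k-3n-3\).

Each \(\Delta p_i\) is a combination of the forms (2). For a function \(u\) which is not a solution, this identity holds modulo the \(\partial^\beta G(u)\). Taking adjoints, we obtain, for every \(u\) whose \(k\)-jet is near that of \(u_0\) at \(X_1\),

\[
L(u)T(u)F=\Delta(j_ku)F+\sum_{i,\ |\beta|\le k-\nu}T_{i\beta}(u)\{\partial^\beta G_i(u)\,F\}. \tag{6}
\]

Here \(T\) and the \(T_{i\beta}\) have the form \(F\mapsto\sum_{|\gamma|\le k}\partial^\gamma(a_\gamma F)\), where the \(a_\gamma\) are real analytic functions of the \(k\)-jet of \(u\).

*Generic variations.* Let \(B=\{\rho>0\}\), where \(\rho=r_0^2-|X-X_1|^2\), be a sufficiently small ball about \(X_1=(t_1,x_1)\). For \(0<s<1\) put

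\[
\chi=e^{-1/\rho},\qquad \omega=s\chi,\qquad b(x)=\chi(t_1,x).
\]

Call a \(C^\infty\) function on \(B\) *moderate* if it and each of its derivatives is \(O(\rho^{-C}\chi)\), with \(C\) depending on the derivative. Let \(\pi\) range over the vector polynomials of degree at most \(k+\operatorname{ord}K\).

LEMMA 3. *Let \(v_0\) be a moderate solution of \(Lv_0=0\). For almost every \(\pi\), the moderate solution \(v=v_0+K(\chi\pi)\) satisfies*

\[
\operatorname{dist}\big(j_k(u_0+sv)(X),V\big)\ge\omega(X)^{3/2}\quad\text{for all }X\in B\text{ and all small }s. \tag{7}
\]

*Proof.* We may restrict \(\pi\) to a bounded set. Write \(j_k(u_0+sv)=(X,z_0(X)+\omega z_1(X,\pi))\). Then \(z_1\) is affine in \(\pi\), and \(z_1\) and \(\partial_Xz_1\) are \(O(\rho^{-C})\). The linear part of \(z_1\) has a right inverse of norm \(O(\rho^{-C})\): given a formal solution \(\hat v\) at \(X\), take for \(\pi\) the Taylor polynomial of \(\chi(X)\hat v/\chi\).

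Let \(\varepsilon=2^{-j}\), \(j\) large. If (7) fails at a point where \(\varepsilon\le\omega\le2\varepsilon\), then \(\rho\ge1/j\) there. Cover these pairs \((X,\omega)\) by a net of mesh \(\varepsilon^{3/2}\) with at most \(C\varepsilon^{-3(n+1)/2}\) points. At some point of the net, \((X,z_0+\omega z_1)\) is within \(j^C\varepsilon^{3/2}\) of the part of \(V\) in a ball of radius \(j^C\varepsilon\) about \((X,z_0)\).

For a compact semianalytic set of dimension \(d\), the part in any ball of radius \(r_1\) is covered by \(C(r_1/r_2)^d\) balls of radius \(r_2\le r_1\) (ref. 16). Thus \(j^C\varepsilon^{-\dim V/2}\) balls of radius \(\varepsilon^{3/2}\) suffice here. Each of them accounts for a set of \(\pi\) of measure at most \(j^C\varepsilon^{N_k/2}\). The exceptional \(\pi\) therefore have measure at most

\[
j^C\varepsilon^{(N_k-\dim V-3n-3)/2}\le j^C2^{-j/2}.
\]

Since \(\omega\le s\), the Borel–Cantelli lemma completes the proof. ∎

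*Exact variations.* The functions below are real for real \(X\) and depend continuously on \(s\). Write \(F\prec\omega^j\) if, for every \(\theta>0\) and all sufficiently small \(s\), the function \(F(\cdot,s)\) extends holomorphically to the complex ball of radius \(\omega(X)^\theta\) about each \(X\in B\), and is bounded there by \(\omega(X)^{j-\theta}\). For functions of \(x\) alone, or functions defined only near \(t=t_1\), we take the centers \(X=(t_1,x)\). Since \(\omega(t,x)\le\omega(t_1,x)\), a function of \(x\) which is \(\prec1\) is also \(\prec1\) on \(B\).

Because \(1/\rho\le\log(1/\omega)\), we have \(1/\rho\prec1\) and \(\omega^j\prec\omega^j\) for every integer \(j\). Exponents add under multiplication. Cauchy's estimates, used with a smaller \(\theta\), give three further rules:

- The relation \(\prec\) is preserved by differentiation.
- If \(F\prec1\), its oscillation on the balls above tends to zero with \(s\).
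- If \(F\prec1\), and at real points \(F\) and each of its derivatives is \(O(\omega^{j-\theta})\) for every \(\theta\), then \(F\prec\omega^j\), by Taylor's formula.

Every \(F\in C_c^\infty(\mathbb R^n)\) has a regularization \(F^\sharp\prec1\) such that \(F^\sharp-F\) and its derivatives are \(O(\omega^j)\) on \(B\) for all \(j\). To construct it, choose an even function \(A(\xi)\ge1\) which grows faster than every power of \(|\xi|\), but so slowly that all the \(A^j\hat F\) are integrable. Put

\[
F^\sharp(X)=(2\pi)^{-n}\int e^{iX\cdot\xi}\,\hat F(\xi)\,\Theta\big(\omega(X)A(\xi)\big)\,d\xi,\qquad \Theta(z)=\exp(-ze^{-1/z}).
\]

In a narrow sector about the positive axis, \(|\Theta|\le Ce^{-|z|/C}\) and \(|1-\Theta|\le C_j|z|^j\). The second inequality gives the approximation. The first shows that \(e^{iX\cdot\xi}\Theta\) is bounded on our balls, since \(\omega A(\xi)/|\xi|\) is large when \(|\xi|>\omega^{-\theta}\) and \(s\) is small.

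We regularize \(u_0\) and the coefficients of \(R\), after cutting them off away from \(\bar B\). For a moderate solution \(v\), extended by zero, put \(\hat u=(\hat y,\hat w)=u_0^\sharp+sv^\sharp\). By the rules above, the jets of \(\hat u\) remain in the complex domain of our data, and

\[
sv^\sharp\prec\omega,\qquad G(\hat u)\prec\omega^2,\qquad L(\hat u)R^\sharp-I\ \text{ has coefficients }\prec\omega. \tag{8}
\]

Let \(\Gamma\) be either of the surfaces \(t=t_1\) and \(t=t_1-sb(x)\) in \(B\), and write it as \(t=t_\Gamma(x)\). The *Cauchy data* of \(y\) are the restrictions to \(\Gamma\) of the \(\partial_t^jy\), \(j<\nu\).

LEMMA 4. *Let \(v\) be a moderate solution satisfying (7), and let \(\ell\ge\nu\). For small \(s\), equation (1) has a solution \(u_s\) in \(B\), with control in \(U_0\) and continuous in \(s\), such that \(u_s-u_0-sv\) and its derivatives up to order \(\ell\) are \(O(\omega^{3/2})\). Its Cauchy data on \(\Gamma\) may be prescribed, provided that they differ from those of \(\hat y\) by functions \(\prec\omega^2\).*

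*Proof.* Two large integers \(Q\) and \(M\) will be fixed below, in this order.

First replace \(\hat y\) by

\[
\hat y+\omega^2\sum_{j<\nu+M}c_j(x)\,(t-t_\Gamma(x))^j .
\]

The prescribed data determine \(c_0,\dots,c_{\nu-1}\prec1\). For \(0\le i<M\), the condition \(\partial_t^iG=0\) on \(\Gamma\) then determines \(c_{\nu+i}\prec1\). Indeed, its left side is \(\prec\omega^2\) when \(c_{\nu+i}=0\). Since \(\partial_xt_\Gamma\prec\omega\), its derivative with respect to \((\nu+i)!\,\omega^2c_{\nu+i}\) is \(I\) plus a matrix \(\prec\omega\). Now \(G\prec\omega^2\), and \(G\) vanishes to order \(M\) on \(\Gamma\).

Next apply \(Q\) times the substitution \(u\mapsto u-R^\sharp G(u)\). By (8), each application improves \(G\prec\omega^j\) to \(G\prec\omega^{j+1}\). We obtain \(u^{(0)}\) with \(u^{(0)}-\hat u\prec\omega^2\) and \(G(u^{(0)})\prec\omega^{Q+2}\).

Łojasiewicz's inequality (ref. 1) gives \(\Delta\ge C^{-1}\operatorname{dist}(\cdot,V)^C\) at real points; if \(V\) is empty, \(\Delta\) is simply bounded below. By (7), therefore, \(\Delta(j_ku^{(0)})\ge4\omega^D\) on \(B\) for small \(s\), with \(D\) independent of \(Q\) and \(M\). This function is \(\prec1\). So its modulus is at least \(3\omega^D\) on the complex ball of radius \(\omega^{D+1}\) about any \(X\in B\), where now \(\omega=\omega(X)\).

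Finally define, on all of \(B\),

\[
u^{(j+1)}=u^{(j)}-T(u^{(j)})\{G(u^{(j)})/\Delta(j_ku^{(j)})\}.
\]

Let \(B_j\) be the complex ball of radius \(\frac12(1+2^{-j})\omega^{D+1}\) about \(X\), and put \(\varepsilon_j=\omega^{Q+j}\). Suppose that on \(B_j\) we have \(|G(u^{(j)})|\le\varepsilon_j\), and that the \(k\)-jets of \(u^{(j)}\) and \(u^{(0)}\) differ by at most \(\omega^{D+1}\). Then \(|\Delta|\ge\omega^D\) there. By (6) the terms linear in \(G\) cancel, and Cauchy's estimates give, on \(B_{j+1}\),

\[
\sum_{|\gamma|\le k}|\partial^\gamma(u^{(j+1)}-u^{(j)})|\le A_j\varepsilon_j,\qquad |G(u^{(j+1)})|\le A_j\varepsilon_j^2 .
\]

Here \(A_j=C_1(2^j/\omega)^{C_1}\), with \(C_1\) independent of \(Q\) and \(M\). If \(Q>C_1+D+2\) and \(s\) is small, then \(\sum A_j\varepsilon_j\le\omega^{Q-C_1-1}\le\omega^{D+1}\), and the induction continues. The limit \(u_s\) solves (1), and differs from \(u^{(0)}\) by at most \(\omega^{Q-C_1-1}\) on the ball of radius \(\frac12\omega^{D+1}\). For \(Q\) large this gives the required estimates up to order \(\ell\). The convergence is locally uniform in \(s\).

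Each of the first \(Q\) corrections lowers the order of vanishing of \(G\) on \(\Gamma\) by at most \(\nu+\operatorname{ord}R\). A Newton step changes an order \(d\) into one which is at least \(2d-2k-2\nu\). If \(M\ge Q(\nu+\operatorname{ord}R)+2k+2\nu\), all the corrections therefore vanish to order \(\nu\) on \(\Gamma\), and the Cauchy data are retained. ∎

*Two kinds of admissible variations.* Let \(E_i\) be the Euler expression of \(f_i\) at \(u_0\), so that the first variation of \(\varphi_i\) is \(\int E_i\cdot v\). On \(W\) put

\[
\lambda_i=-R^*E_i,\qquad e_i=K^*E_i=E_i+L^*\lambda_i .
\]

Let \(\mathcal L\subset\mathbb R^{\mu+m+1}\) be the linear span of the vectors \((e_i(X)\cdot c)_i\), where \(X\in W\) and \(c\) is arbitrary. For \(\bar w\in U\) write \([g]=g(X,Jy_0,\bar w)-g(X,Jy_0,w_0)\), and define \([f_i]\) in the same way.

For a variation of the first kind, take \(v=K(\chi\pi)\) as in Lemma 3, and extend the solution of Lemma 4 by \(u_0\) outside \(B\). This pair is admissible, and

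\[
\varphi_i(u_s)=\varphi_i(u_0)+s\int\chi\,e_i\cdot\pi\,dX+o(s). \tag{9}
\]

A variation of the second kind uses the control \(\bar w\) in the lens \(t_1-sb(x)<t<t_1\). We first need a moderate solution \(v_0\) of \(Lv_0=0\) with Cauchy data \((0,\dots,0,b[g])\) on \(t=t_1\). Determine successively the coefficients in \(\psi=(\chi\sum_jc_j(x)(t-t_1)^j,\,0)\), a finite sum, so that \(\psi\) has these data and \(L\psi\) vanishes to order \(\nu+\operatorname{ord}R\) on \(t=t_1\). Then \(v_0=K\psi\) will do. Choose \(\pi\) so that both \(v^-=K(\chi\pi)\) and \(v^+=v_0+K(\chi\pi)\) satisfy (7), and form the corresponding \(\hat u^\pm\).

Let \(\bar y\) solve \(\partial_t^\nu\bar y=g(X,J\bar y,\bar w)\) with the Cauchy data of \(\hat y^+\) on \(t=t_1\). Rescale \(X\) by \(\omega^\theta\) about \((t_1,x)\), and \(\bar y-\hat y^+\) by \(\omega^{\nu\theta}\). The resulting equation has a uniformly bounded holomorphic right side on a fixed domain. By the Cauchy–Kovalevskaya theorem, \(\bar y\) exists on balls of radius \(\omega^\theta/C\), and \(\bar y\prec1\). These balls cover the lens, whose thickness is \(\omega\), and the local solutions agree by uniqueness.

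At \(t=t_1\) we have \(\partial_t^\nu(\bar y-\hat y^+)=[g]+O(\omega^{1-\theta})\). By Taylor's formula, the Cauchy data of \(\bar y-\hat y^+\) on the lower face \(t=t_1-sb\) are therefore \((0,\dots,0,-sb[g])\). Those of \(\hat y^+-\hat y^-\) are \((0,\dots,0,sb[g])\). In both cases the errors, and all their derivatives in \(x\), are \(O(\omega^{2-\theta})\). Hence the data of \(\bar y-\hat y^-\) on that face are \(\prec\omega^2\).

Lemma 4 now gives solutions \(u_s^-\) and \(u_s^+\) which have the Cauchy data of \(\bar y\) on the lower and upper faces, respectively. Let \(u_s\) be \(u_s^-\) below the lens, \((\bar y,\bar w)\) in it, \(u_s^+\) above it, and \(u_0\) outside \(B\). This pair is admissible, and \(Jy_s\to Jy_0\) uniformly.

Let \(v\) equal \(v^-\) for \(t<t_1\) and \(v^+\) for \(t>t_1\). Only the last of the Cauchy data of \(v\) jumps. So the derivatives which enter \(g\) and \(f_i\) have no singular part, and \(Lv=b[g]\,\delta(t-t_1)\) as a distribution. The derivative of \(\varphi_i(u_s)\) at \(s=0\) is thus

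\[
\int E_i\cdot v\,dX+\int_{t=t_1}b\,[f_i]\,dx=\int e_i\cdot v\,dX+\int_{t=t_1}b\,\big([f_i]-\lambda_i\cdot[g]\big)\,dx. \tag{10}
\]

The first terms on the right form a vector in \(\mathcal L\). For both kinds of variations, \(\varphi_i(u_s)\) is continuous in \(s\).

*The multipliers.* We use the theorem of Halkin and Neustadt in the following form. Let an admissible family depend on finitely many small parameters \(s_j\ge0\). Suppose that along it each \(\varphi_i\) is continuous and equals \(\varphi_i(u_0)+\sum_jh_{ij}s_j+o(|s|)\). Then there is a vector \(\alpha\) satisfying \((\beta)\), \((\gamma)\), \((\delta)\) and \(\sum_i\alpha_ih_{ij}\le0\) for every \(j\).

Fix \(\varepsilon>0\) and finitely many pairs \((X_j,\bar w_j)\in W\times U\). Take \(B\) small and \(\pi\) near a constant \(c\), and rescale \(s\). The derivative in (9) is then a vector of \(\mathcal L\) as close as we please to \((e_i(X)\cdot c)_i\). So finitely many variations of the first kind have derivatives which positively span \(\mathcal L\). In the same way, variations of the second kind have derivatives which, modulo \(\mathcal L\), lie within \(\varepsilon\) of the values of \(([f_i]-\lambda_i\cdot[g])_i\) at the \((X_j,\bar w_j)\).

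The centers may be moved slightly within the dense set \(W'\), so all the balls can be taken disjoint. The variations can then be performed simultaneously, and their effects add. We obtain a unit vector \(\alpha\), orthogonal to \(\mathcal L\), which satisfies \((\gamma)\), \((\delta)\) and

\[
\sum_i\alpha_i\big([f_i]-\lambda_i\cdot[g]\big)\le\varepsilon\quad\text{at each }(X_j,\bar w_j).
\]

By compactness of the unit sphere, a single \(\alpha\) has these properties with \(\varepsilon=0\) on all of \(W\times U\). Put \(p=-\sum\alpha_i\lambda_i\). The last inequality becomes \((\alpha)\). The relation \(\sum\alpha_ie_i=0\) reads

\[
L^*p=\sum\alpha_iE_i, \tag{11}
\]

and its \(y\)-component is \((\epsilon)\). This proves (B).

**5. Remarks.**—Relations \((\beta)\), \((\gamma)\), \((\delta)\) and (11) require only variations of the first kind. They therefore hold if, for some \(\ell\), \(u_0\) is optimal among the admissible pairs which are close to it in \(C^\ell\). If \(u_0\) is only piecewise smooth, the principle applies on the open set where it is smooth. If \(U\) is subanalytic, a stratification of \(U\) shows that (iii) holds on a dense open subset of \(\Omega\).

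The existence of \(R\) is not an open condition on the solution. Consider

\[
\partial_ty_1=y_2+y_2\,\partial_xy_2,\qquad \partial_ty_2=w .
\]

At \(u_0=0\) we may take \(R(F_1,F_2)=(0,\,-F_1,\,-\partial_tF_1-F_2)\), so that \(W=\Omega\). Yet for every \(c\ne0\) the solution \((ct,c,0)\) is abnormal everywhere, with \(p=(e^{x/c},0)\). Thus the hypothesis of Gromov's theorem fails at \(u_0\).

The dense set in (A) cannot be replaced by \(\Omega\), even if distributions are admitted as multipliers. Let \(x=(x_1,x_2)\in\mathbb C^2\) have arguments \(\vartheta_1,\vartheta_2\), and put \(\Lambda=-i\partial_{\vartheta_1}+i\sqrt2\,\partial_{\vartheta_2}-\beta\). By Baire's theorem there is a real \(\beta\notin\mathbb Z+\sqrt2\,\mathbb Z\) such that \(d_{jk}=|j-\sqrt2k-\beta|<e^{-(j+k)^2}\) for infinitely many \(j,k\ge0\). The sum \(F=\sum d_{jk}^{1/2}x_1^jx_2^k\) over these pairs is entire. With complex unknowns, minimize \(\operatorname{Re}\int Fy_2\) subject to

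\[
\partial_ty_1=\Lambda^{T}y_2,\qquad \partial_ty_2=w .
\]

Fourier expansion in the angles shows that \(\Lambda\) and its transpose are injective. Hence \(\int y_2\,dt=0\) for every compactly supported solution, and \(u_0=0\) is optimal. Equation (11) requires \(p_2=0\) and \(\Lambda p_1=-\alpha_0F\). Near \(x=0\) this gives \(p=0\) if \(\alpha_0=0\). If \(\alpha_0\ne0\), the angular Fourier coefficients of \(p_1\) grow faster than exponentially, which is impossible for a distribution.

Two questions about the abnormal case remain open here. We do not know whether \(p\) can be chosen to satisfy \((\alpha)\) on \(W_0\). Nor do we decide whether the formal solutions can be replaced by actual ones when \(u_0\) is not analytic.

**6. Two Applications.**—Consider first the problem of Lagrange for multiple integrals. Minimize \(\int f(X,y,Dy)\,dX\) subject to \(q\) equations \(\mathcal G(X,y,Dy)=0\), where \(f\) is \(C^\infty\) and \(\mathcal G\) is real analytic. Call \(\xi\in\mathbb R^n\) *noncharacteristic* at a given 1-jet if \(\eta\mapsto\mathcal G_{Dy}(\eta\otimes\xi)\) has rank \(q\). Let \(y_0\) be a \(C^\infty\) solution which has a noncharacteristic covector at each point. For \(n=1\) this is the classical rank hypothesis. Define \(W\) and the abnormal points by means of the linearization of \(\mathcal G\).

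*Suppose that, for some \(\ell\), \(y_0\) is a local minimizer in \(C^\ell\) with respect to compactly supported changes. Then (A) holds, and there is a unique \(C^\infty\) function \(\lambda\) on \(W\) such that \(y_0\) satisfies the Euler equations of \(F=f+\lambda\cdot\mathcal G\). If \(y_0\) also minimizes among uniformly close Lipschitz solutions which agree with it outside a compact set, then on \(W\)*

\[
F(X,y_0,Dy_0+\eta\otimes\xi)-F(X,y_0,Dy_0)-F_{Dy}(X,y_0,Dy_0)(\eta\otimes\xi)\ge0 \tag{12}
\]

*whenever \(Dy_0+\eta\otimes\xi\) satisfies the side conditions and \(\xi\) is noncharacteristic at both gradients.*

In particular, an analytic minimizer satisfies the Euler equations of \(\lambda_0f+\lambda\cdot\mathcal G\), with \((\lambda_0,\lambda)\not\equiv0\), near every point of a dense open set.

To prove this, work near one point and choose linear coordinates with \(\xi=dt\). Split \(y=(y',y'')\) so that the side conditions can be solved for \(y'_t\), and put \(w=y''_t\). We obtain a system \(y_t=g(X,y,y_x,w)\) of the form (1). The added equations only define \(w\), so \(W\) is unchanged. Here \(\mu=m=0\), and we may take \(\alpha_0=-1\).

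Define \(\lambda\) by \(F_{y'_t}=p'\). On the side conditions \(H=p\cdot y_t-F\), so the \(w\)-component of (11) gives \(F_{y''_t}=p''\). Hence \(H_y=-F_y\) and \(H_{y_x}=-F_{y_x}\), and \((\epsilon)\) becomes the Euler system of \(F\). The multiplier is unique because the adjoint operator has a left inverse. The local multipliers therefore agree, whatever \(\xi\) was used.

To obtain (12) at a given point, solve the side conditions analytically for \(y_t\) near the second gradient, so that \(y_t=\partial_ty_0+\eta\) at that point. Adjoin to \(U\) an isolated value \(\bar w\) near which \(g\) is this branch. Then \((\alpha)\) is (12).

The second application concerns rigidity. Call a solution satisfying (i)–(iii) *rigid* if, for some \(\ell\), it is isolated in \(C^\ell\) among the solutions which agree with it outside a compact set. If \(W\) is not empty, Lemmas 3 and 4 give nontrivial compactly supported deformations. Hence *a rigid solution is abnormal on a dense open set*. For curves tangent to a distribution, the corresponding fact is in Bryant and Hsu (ref. 3).

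---

1. Bierstone, E., and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, **67**, 5 (1988), §6.
2. Bliss, G. A., *Lectures on the Calculus of Variations* (University of Chicago Press, 1946).
3. Bryant, R. L., and L. Hsu, "Rigidity of integral curves of rank 2 distributions," *Invent. Math.*, **114**, 435 (1993).
4. Chrastinová, V., and V. Tryhuk, "On the Lagrange variational problem," *Ann. Polon. Math.*, **130**, 149 (2023).
5. Citti, G., G. Giovannardi, and M. Ritoré, "Variational formulas for submanifolds of fixed degree," arXiv:1905.05131.
6. Coron, J.-M., "Linearized control systems and applications to smooth stabilization," *SIAM J. Control Optim.*, **32**, 358 (1994).
7. Coron, J.-M., and P. Lissy, "Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components," *Invent. Math.*, **198**, 833 (2014).
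8. Gromov, M., *Partial Differential Relations* (Springer, 1986), §2.3.
9. Halkin, H., and L. W. Neustadt, "General necessary conditions for optimization problems," *Proc. Nat. Acad. Sci. USA*, **56**, 1066 (1966).
10. Isett, P., Y. Mao, S.-J. Oh, and Z. Tao, "Integral formulas for under/overdetermined differential operators via recovery on curves and the finite-dimensional cokernel condition I," arXiv:2509.04617.
11. Kashiwara, M., *D-modules and Microlocal Calculus* (American Mathematical Society, 2003), chaps. 2 and 4.
12. Li, X., and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems* (Birkhäuser, 1995).
13. Moser, J., "A rapidly convergent iteration method and non-linear differential equations II," *Ann. Scuola Norm. Sup. Pisa*, **20**, 499 (1966).
14. Riquier, C., *Les systèmes d'équations aux dérivées partielles* (Gauthier-Villars, 1910); see also Ritt, J. F., *Differential Algebra* (American Mathematical Society, 1950), chap. VIII.
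15. Tougeron, J.-C., *Idéaux de fonctions différentiables* (Springer, 1972).
16. Yomdin, Y., and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics 1834 (Springer, 2004), chap. 5.
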